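# Short Proofs for Tolerance-Constrained Learning in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The τ-FPL method of Zhang, Li, Pu, Wang, Yan and Zha learns a linear ranker under a tolerance on the false-positive rate. Its main guarantee bounds the ranking error at that tolerance by the training loss. We prove this guarantee, with explicit constants, from two binomial tail bounds and one rounding of the weight vector. The proof uses no Talagrand inequality, symmetrization, contraction or VC theory. We also reprove the projection theorem behind the method's linear running time, deriving both the optimality conditions and the correctness of bisection from one inequality.

## 1 Introduction

In screening and filtering, a classifier is often usable only if it raises false alarms on at most a fraction $\tau$ of the negative instances. Zhang et al. (2018) approach this Neyman–Pearson problem by pushing the positive scores above the mean of the $k$ largest negative scores. We take their main theorem to be the generalization bound for the resulting ranker (their Theorem 5). Their claim of linear time rests on a second result, about a Euclidean projection (their Theorem 3 and the lemmas after it), so we treat that as well.

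Earlier proofs of such generalization bounds fall into three groups. The first uses *empirical processes*. Li et al. (2014) handle $k=1$ with Talagrand's inequality, Rademacher averages and a covering argument, and Zhang et al. extend this proof to all $k$. The second uses *VC theory*, as in Neyman–Pearson classification (Cannon et al., 2002; Scott and Nowak, 2005) and partial AUC optimization (Narasimhan and Agarwal, 2017). The third studies *quantiles of the scores*. Boyd et al. (2012) give margin bounds at a quantile threshold. Kar et al. (2014) combine the Lipschitz property of sorted scores with covering to prove uniform convergence of ranking surrogates; see also Mackey et al. (2018). Our tools come from this third group.

In this paper we show that the τ-FPL guarantee needs no uniform convergence of the surrogate loss. For a fixed weight vector, it suffices that $k$ training negatives reach the population quantile and that one fixed halfspace receives its share of the training positives. Both are statements about a binomial count. For the projection, we pair the residual of a trial point with an arbitrary feasible point. The resulting inequality certifies optimality and also tells bisection which way to move.

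## 2 From Ranking Error to Quantiles

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. Draw $x_1^+,\dots,x_m^+$ and $x_1^-,\dots,x_n^-$ independently from distributions $\mathbb P^+$ and $\mathbb P^-$ on $\mathcal X$. Fix $1\le k\le n$, and let $t(w)$ be the mean of the $k$ largest scores $w^\top x_j^-$. With $l(u)=[1-u]_+^2$ and $R>0$, the τ-FPL ranker is

$$
w^*=\arg\min_w\ L_k(w)+\frac R2\|w\|^2,\qquad L_k(w)=\frac1m\sum_{i=1}^m l\big(w^\top x_i^+-t(w)\big). \tag{1}
$$

Comparison with $w=0$ gives $\|w^*\|\le\sqrt{2/R}$. The choice of the Euclidean ball loses nothing: if the instances have Euclidean norm at most $B$, divide them by $B$ and replace $R$ by $R/B^2$.

The quantity to be bounded is the probability that a positive instance is matched or outscored by at least a fraction $\tau$ of the negatives:

$$
P(w,\tau)=\mathbb P^+\{x: h(x,w)\ge\tau\},\qquad h(x,w)=\mathbb P^-\{x': w^\top x'\ge w^\top x\}.
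$$

It is non-increasing in $\tau$, and it is the probability of a single halfspace.

**Proposition 1.** *For $0<\tau\le1$, the quantile $q(w)=\max\{\theta:\mathbb P^-(w^\top x\ge\theta)\ge\tau\}$ exists, and*

$$
P(w,\tau)=\mathbb P^+\big(w^\top x\le q(w)\big).
$$

*Both $q$ and $t$ are $1$-Lipschitz functions of $w$.*

*Proof.* The function $\theta\mapsto\mathbb P^-(w^\top x\ge\theta)$ is non-increasing and left-continuous, and falls from $1$ to $0$. It is therefore at least $\tau$ exactly on a half-line $(-\infty,q(w)]$, which proves the identity. Replacing $w$ by $v$ moves every score by at most $\|w-v\|$. Both $q$ and $t$ are monotone in the scores and commute with adding a constant to all scores, so they also move by at most $\|w-v\|$. ∎

### 2.1 Comparison to Alternative Proofs

**Empirical processes.** The original proof replaces $h$ by an expected surrogate loss. It controls that loss at every training positive by Bousquet's form of Talagrand's inequality, symmetrization and contraction. It then takes a net of weight vectors and converts back to $h$. We keep only the net.

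This also avoids two difficulties in that proof. It bounds the number of positives with margin at most $1$ by $mL_k$, although a positive with margin $1$ has loss zero. Its tolerance also contains $(k-1)/n$ multiplied by a constant depending on the loss and the norm bound, whereas the theorem asserts coefficient one.

**VC theory.** The guarantee can also be deduced quickly from uniform convergence over all halfspaces, even without a bound on $\|w\|$. The work then lies in the VC inequality, with its symmetrization and its count of dichotomies. Section 5.2 needs only the tail bound for one binomial variable, which that route uses as well.

## 3 Linear Time Projection

Zhang et al. solve the dual of (1) by projected gradient steps. Each step projects a point $z^0=(a,b)\in\mathbb R^m\times\mathbb R^n$ onto the closed convex cone

$$
\Gamma_k=\Big\{(\alpha,\beta)\ge0:\ \sum_i\alpha_i=\sum_j\beta_j,\quad \beta_j\le\frac1k\sum_i\alpha_i\ \text{ for all } j\Big\}.
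$$

### 3.1 Description of the Solution

Call $\sum_i\alpha_i$ the *mass* of a point of $\Gamma_k$. Let $z^*=(\alpha^*,\beta^*)$ be the projection of $z^0$, and let $C^*$ be its mass. Write $a_{[i]}$ and $b_{[j]}$ for the entries in decreasing order. A triple $(C,\lambda,\mu)$ with $C\ge0$ defines a point $z=(\alpha,\beta)$ and a number $\psi$ by

$$
\alpha_i=[a_i-\lambda]_+,\qquad \beta_j=\min\{[b_j-\mu]_+,\,C/k\},\qquad \psi=\lambda+\mu+\frac1k\sum_j[b_j-\mu-C/k]_+ .
$$

The triple is *admissible* if $\sum_i\alpha_i=\sum_j\beta_j=C$. In that case $z\in\Gamma_k$.

**Theorem 1.** *Let $\sigma=a_{[1]}+\frac1k\sum_{j\le k}b_{[j]}$.*

1. *A point equals $z^*$ if and only if it is defined by an admissible triple with $\psi=0$.*
2. *$z^*=0$ if and only if $\sigma\le0$.*
3. *If $\sigma>0$, the unique solution $\lambda^*$ of $\sum_i[a_i-\lambda^*]_+=C^*$ lies in $(-b_{[1]},a_{[1]})$, and every admissible triple satisfies $\operatorname{sgn}\psi=\operatorname{sgn}(\lambda-\lambda^*)$.*

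Part 1 is Theorem 3 of Zhang et al. Parts 2 and 3 contain their Lemmas 1 and 2 and the sign rule needed for bisection. They reach that rule by selecting a single-valued branch of $\mu$ and computing the slopes of several piecewise linear functions. Here any admissible $\mu$ will do, and no slopes are computed.

The bisection scheme is theirs, following Liu and Ye (2009). The general idea of projecting onto a cone by searching over the scale of a slice appears in Bauschke et al. (2022). Related top-$k$ projections are studied by Lapin et al. (2015), Roth and Cui (2023), and Pan and Yan (2025).

### 3.2 Computational Complexity

An order statistic of $N$ numbers can be found in $O(N)$ operations (Blum et al., 1973). Thus $\sigma$ costs $O(m+n)$, and we return $0$ if $\sigma\le0$. Otherwise we bisect $(-b_{[1]},a_{[1]})$. At the midpoint $\lambda$, compute $C=\sum_i[a_i-\lambda]_+>0$, find an admissible $\mu$, and use the sign of $\psi$ to choose the half containing $\lambda^*$.

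Finding $\mu$ costs $O(n)$ by the median search of Brucker (1984), which we recall. The function

$$
\varphi(\mu)=\sum_j\beta_j=\sum_j\big([b_j-\mu]_+-[b_j-C/k-\mu]_+\big)
$$

is continuous, equals $nC/k\ge C$ at $b_{[n]}-C/k$, and vanishes at $b_{[1]}$. Maintain an interval with $\varphi\ge C$ at its left end and $\varphi<C$ at its right end. Merge all hinge terms with no kink inside the interval into one affine function. Evaluate $\varphi$ at the median of the remaining kinks and move the appropriate endpoint there. Each round takes time proportional to the number of remaining kinks and at least halves it. When none remain, solve a linear equation.

Hence $T$ bisection steps cost $O(T(m+n))$ and locate $\lambda^*$ within $2^{-T}(a_{[1]}+b_{[1]})$. This is the worst-case guarantee of Zhang et al. We do not revisit their devices for lowering the constant factor.

## 4 Theoretical Guarantees

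We now state the main theorem. Ties and atoms are allowed, and there is no condition on the sample sizes.

**Theorem 2.** *Let $s,\rho>0$ and $1\le k\le n$, and put*

$$
\Lambda=s+d\log(1+2\rho\sqrt m),\qquad \tau=\frac{k-1}{n}+\sqrt{\frac{\Lambda}{2n}} .
$$

*With probability at least $1-2e^{-s}$, every $w$ with $\|w\|\le\rho$ satisfies*

$$
P(w,\tau)\le L_k(w)+\sqrt{\frac{\Lambda}{2m}}+8\sqrt{\frac dm}. \tag{2}
$$

Take $\rho=\sqrt{2/R}$, so that (2) covers $w^*$. For fixed $d$ and $R$, and $m\ge2$, we obtain

$$
P(w^*,\tau)\le L_k(w^*)+O\Big(\sqrt{\frac{s+\log m}{m}}\Big)\quad\text{at}\quad \tau=\frac kn+O\Big(\sqrt{\frac{s+\log m}{n}}\Big).
$$

This is Theorem 5 of Zhang et al., for every $R>0$. Their printed statement has the weaker error term $\sqrt{s+\log(m)/m}$ and suppresses $s$ in the tolerance. In both places we follow the explicit formulas in their proof.

Their explicit error term depends on $d$ through $\sqrt{d\log m/m}$, as ours does. Their explicit tolerance does not involve $d$. The following example shows that some dependence on $d$ is necessary there.

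**Proposition 2.** *Let $d=2n$, let $\mathbb P^-$ be uniform on the standard basis of $\mathbb R^d$, and let $\mathbb P^+$ be the point mass at $0$. For every sample, every $k$ and $R$, and every $\tau\le1/2$,*

$$
P(w^*,\tau)\ge L_k(w^*)+\frac{2}{2+Rn}.
$$

Fix $R$, take $s=k=1$ and $m=n^4$, and let $n\to\infty$. A tolerance $k/n+O(\sqrt{\log m/n})$ with a constant independent of $d$ tends to zero. The permitted error $O(\sqrt{d\log m/m})$ is $o(1/n)$, while the gap in Proposition 2 has order $1/n$. A dimension-free tolerance would therefore make the bound fail with probability one. Both $O(\cdot)$ terms in the original theorem must be read with $d$ fixed.

## 5 Proofs and Technical Details

We use two textbook facts.

**Projection onto a cone.** A point $z$ of a closed convex cone $\Gamma$ is the projection of $z^0$ if and only if

$$
\langle z^0-z,y\rangle\le0\ \text{ for all } y\in\Gamma,\quad\text{with equality at } y=z. \tag{3}
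$$

**Binomial tail** (Hoeffding, 1963). If $\hat p$ is the frequency of an event of probability $p$ in $N$ independent trials, then for every $\Lambda>0$,

$$
\Pr\big(\hat p\le p-\sqrt{\Lambda/(2N)}\big)\le e^{-\Lambda}. \tag{4}
$$

### 5.1 Proof of Theorem 1

Take an admissible triple and put $\omega_j=[b_j-\mu-C/k]_+$, so that $\beta_j+\omega_j=[b_j-\mu]_+$. Then:

- $a_i-\alpha_i\le\lambda$, with equality if $\alpha_i>0$;
- $b_j-\beta_j\le\mu+\omega_j$, with equality if $\beta_j>0$;
- $\omega_j>0$ only if $\beta_j=C/k$.

Consequently, every $y=(\alpha',\beta')\in\Gamma_k$ of mass $D$ satisfies

$$
\langle z^0-z,y\rangle\le\lambda D+\mu D+\sum_j\omega_j\beta_j'\le\psi D,\quad\text{with equality at } y=z. \tag{5}
$$

If $\psi=0$, this is (3), so $z=z^*$. This proves sufficiency in part 1. Necessity is proved in the two cases below.

**Zero case.** If $\sigma\le0$, take $C=0$, $\mu=b_{[k]}$ and $\lambda=-\frac1k\sum_{j\le k}b_{[j]}\ge a_{[1]}$. This triple is admissible and has $\psi=0$, so $z^*=0$. If $\sigma>0$, let $y\in\Gamma_k$ put weight $1$ on a largest $a_i$ and weight $1/k$ on each of $k$ largest $b_j$. Then $\langle z^0,y\rangle=\sigma>0$, so $z^*\ne0$ by (3). This proves part 2.

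**Nonzero case.** Let $C^*>0$. By (5) and (3), every admissible triple satisfies

$$
\|z-z^*\|^2=\langle z^0-z,z^*-z\rangle+\langle z^0-z^*,z-z^*\rangle\le\psi\,(C^*-C).
$$

If $C\ne C^*$, the left side is positive, so $\psi$ has the sign of $C^*-C$. This is the sign of $\lambda-\lambda^*$, because $\sum_i[a_i-\lambda]_+$ decreases strictly wherever it is positive.

If $C=C^*$, then $z=z^*$, and the equalities in (3) and (5) give $\psi=0$. An admissible triple with $C=C^*$ exists by the intermediate value theorem, applied to $\lambda$ and to $\mu$. This proves part 1 and the sign rule.

Finally, $C^*>0$ gives $\lambda^*<a_{[1]}$, and

$$
0=\langle z^0-z^*,z^*\rangle=\lambda^*C^*+\langle b,\beta^*\rangle-\|\beta^*\|^2<(\lambda^*+b_{[1]})\,C^*
$$

gives $\lambda^*>-b_{[1]}$. ∎

### 5.2 Proof of Theorem 2

If $\tau>1$, then $P(w,\tau)=0$, so assume $\tau\le1$. Let $\hat{\mathbb P}^+$ be the empirical distribution of the positives, and set

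$$
\gamma=\sqrt{d/m},\qquad \varepsilon=\sqrt{\Lambda/(2m)},\qquad V=m^{-1/2}\mathbb Z^d\cap[-\rho,\rho]^d .
$$

Then $|V|\le(1+2\rho\sqrt m)^d=e^{\Lambda-s}$.

**Two counts.** Fix $v\in V$ and let $H_v=\{x\in\mathcal X:v^\top x\le q(v)+2\gamma\}$. Neither $q(v)$ nor $H_v$ depends on the sample. Each of the inequalities

$$
q(v)\le t(v),\qquad \mathbb P^+(H_v)\le\hat{\mathbb P}^+(H_v)+\varepsilon \tag{6}
$$

fails with probability at most $e^{-\Lambda}$. For the second, this is (4). If the first fails, at most $k-1$ training negatives satisfy $v^\top x\ge q(v)$. Each does so with probability at least $\tau=(k-1)/n+\sqrt{\Lambda/(2n)}$, so (4) applies again. By the union bound, (6) holds for all $v\in V$ with probability at least $1-2e^{-s}$.

**One rounding.** On this event, take any $w$ with $\|w\|\le\rho$. Rounding its coordinates toward zero gives $v\in V$ with $\|w-v\|\le\gamma$. By Proposition 1 and $q(v)\le t(v)$, every $x\in\mathcal X$ satisfies

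$$
w^\top x\le q(w)\ \Longrightarrow\ x\in H_v\ \Longrightarrow\ w^\top x\le t(w)+4\gamma .
$$

Since $l(u)\ge\max\{0,1-2u\}$, we also have $\mathbb I(u\le4\gamma)\le l(u)+8\gamma$ for all $u$. Therefore

$$
P(w,\tau)\le\mathbb P^+(H_v)\le\hat{\mathbb P}^+\big(w^\top x-t(w)\le4\gamma\big)+\varepsilon\le L_k(w)+8\gamma+\varepsilon .\qquad∎
$$

**Remark.** Any nonnegative, non-increasing convex surrogate with $l(0)\ge1$ satisfies $l(u)\ge1-Gu$, where $-G$ is a subgradient at $0$. The same proof then gives (2) with $4G$ in place of $8$.

### 5.3 Proof of Proposition 2

At least $n$ of the $2n$ basis vectors are absent from the sample. The corresponding coordinates of $w$ enter (1) only through the regularizer, so they vanish in $w^*$. Hence $h(0,w^*)\ge1/2$ and $P(w^*,\tau)=1$.

Now put $c=2/(2+Rn)$, and let $w$ equal $-c$ on the observed coordinates and $0$ elsewhere. Then $t(w)=-c$, and the optimality of $w^*$ gives

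$$
L_k(w^*)\le(1-c)^2+\frac{Rnc^2}{2}=1-c.\qquad∎
$$

## 6 Conclusion

Once the ranking error is written through the population quantile, the τ-FPL generalization bound follows from two binomial counts at each point of a grid. The bound has coefficient one on both the training loss and $k/n$, and its tolerance must depend on the dimension. The projection theorem and the correctness of linear-time bisection follow from the residual inequality (5).
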